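# A CODIMENSION ALTERNATIVE FOR THE VISCOSITY METHOD FOR EQUILIBRIUM AND FIXED POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The viscosity method of Maingé and Moudafi selects a point of $\Omega=S_F\cap Fix(T)$, where $S_F$ is the solution set of a monotone equilibrium problem and $T$ is demicontractive and demi-closed. We ask when the choice of parameters can make up for the absence of demi-closedness. Suppose that the Hilbert space is separable and that $S_F$ has nonempty interior in its closed affine hull. The answer then depends only on the algebraic codimension, in that hull, of the affine hull of $\Omega$. If it is finite and $T$ is continuous, some admissible parameters, depending on the data, give strong convergence. If it is infinite, there is a single smooth, Lipschitz, firmly quasi-nonexpansive $T$ with $Fix(T)=\Omega$ for which the method fails with every selecting operator, starting point and admissible parameters, unless the fixed point constraint is redundant.

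*2020 Mathematics Subject Classification.* 47J25, 47H09, 90C25.

*Key words and phrases.* Equilibrium problem, demicontractive mapping, demi-closedness, hybrid steepest descent, Fejér monotone sequence.

## 1. Introduction

Let $\mathcal H$ be a real Hilbert space, whose inner product and norm are written $\langle\cdot,\cdot\rangle$ and $|\cdot|$. Given a nonempty closed convex set $C\subset\mathcal H$ and $F:C\times C\to\mathbb R$, put
$$S_F=\{u\in C:\ F(u,y)\ge 0\ \ \forall y\in C\}.$$
We always assume that, for all $x,y,z\in C$:

(A1) $F(x,x)=0$;

(A2) $F(x,y)+F(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;

(A4) $F(x,\cdot)$ is convex and lower semicontinuous.

For $r>0$, the resolvent $J_rx$ is the unique $u\in C$ such that $F(u,y)+\frac1r\langle y-u,u-x\rangle\ge0$ for all $y\in C$.

A mapping $T:\mathcal H\to\mathcal H$ is *$\beta$-demicontractive*, where $\beta\in[0,1)$, if
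$$\langle Tx-x,q-x\rangle\ge\tfrac{1-\beta}{2}|Tx-x|^2,\qquad\forall(x,q)\in\mathcal H\times Fix(T).\tag{1.1}$$
It is *firmly quasi-nonexpansive* if (1.1) holds with $1$ in place of $\frac{1-\beta}2$. It is *demi-closed* if $z_k\rightharpoonup z$ and $z_k-Tz_k\to0$ imply $Tz=z$. We write $T_w=(1-w)I+wT$.

By a *selecting operator* we mean an $L$-Lipschitz, $\eta$-strongly monotone mapping $\mathcal F:\mathcal H\to\mathcal H$, with $L\ge\eta>0$. When $\Omega:=S_F\cap Fix(T)$ is nonempty, it determines a unique point $x_*$ such that
$$x_*\in\Omega,\qquad\langle\mathcal F(x_*),q-x_*\rangle\ge0\quad\forall q\in\Omega.\tag{1.2}$$
Building on Takahashi and Takahashi [13], Maingé and Moudafi [9] approximate $x_*$ by
$$u_n=J_{r_n}x_n,\qquad v_n=u_n-\alpha_n\mathcal F(u_n),\qquad x_{n+1}=T_wv_n.\tag{1.3}$$
Call $(\alpha_n),(r_n)$ *admissible* if $\alpha_n\in[0,1)$, $\alpha_n\to0$, $\sum_n\alpha_n=\infty$ and $\inf_n r_n>0$. Their result reads as follows.

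**Theorem 1.1** ([9], Theorem 3.5). *Let $T$ be $\beta$-demicontractive and demi-closed, with $\Omega\neq\emptyset$, and let $0<w\le\frac{1-\beta}2$. For every selecting operator, every $x_0$ and all admissible parameters, $(x_n)$ and $(u_n)$ converge strongly to $x_*$.*

Demi-closedness has accompanied condition (1.1) since Măruşter [10]. It is retained in the general framework of Cegielski, Reich and Zalas [6], and in Sulaver's recent sharp conditions on vanishing $r_n$ [12]. Bauschke, Chen and Wang [1] exhibited a continuous firmly quasi-nonexpansive mapping which is not demi-closed. They also showed that a shrinking projection method converges for all continuous quasi-nonexpansive mappings with a fixed point. Such problems are therefore solvable. Since Theorem 1.1 imposes no regularity on $(\alpha_n)$ and $(r_n)$, one may ask whether this freedom suffices to solve them by (1.3).

We show that the answer is governed by
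$$\kappa=\dim\big(M/\operatorname{span}(\Omega-\Omega)\big),\qquad\text{where } M=\overline{\operatorname{span}}\,(S_F-S_F).\tag{1.4}$$
No closure is taken in the denominator. For the negative part we assume that $\mathcal H$ is separable and that

(RI) $S_F$ has nonempty interior relative to its closed affine hull.

This holds, for instance, if $S_F$ is affine or polyhedral, or if $F\equiv0$ and $C$ has an interior point. Let $\hat x$ be the solution of (1.2) with $S_F$ in place of $\Omega$. The fixed point constraint is redundant when $\hat x\in Fix(T)$, that is, when $\hat x=x_*$.

Theorem 3.4 gives the following alternative.

- If $\kappa<\infty$ and $T$ is continuous, then for every $\mathcal F$ and $x_0$ some admissible parameters give $x_n\to x_*$. This is an existence statement and not an implementable rule.
- If $\kappa=\infty$, there is one $C^\infty$ firmly quasi-nonexpansive mapping with fixed point set $\Omega$, and Lipschitz constant as close to $1$ as we wish, for which no run of (1.3) with admissible parameters converges to $x_*$, even weakly, unless the constraint is redundant.

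In the second case $T$ is chosen before $\mathcal F$, $x_0$ and the parameters. The method thus fails even if it is started at $x_*$ and tuned with full knowledge of $T$.

For example, take $F\equiv0$ and $C=\mathcal H=L^2(0,1)$. The sets $\{x\ge0\}$ and $\{0\le x\le1\}$ both have empty interior and dense span. The first has $\kappa=0$. The second spans $L^\infty$ and has $\kappa=\infty$.

Unlike in Hundal's example [8], where the iterates still converge weakly to a solution, weak convergence to a solution is also lost here. Our construction rests on a convex function that increases along the steps of $T$ fast enough to pay for their progress in any direction from a dense set. It uses multiplication by $t$ in $L^2$, perturbed by a weakly coupled linear term, a device taken from Shkarin's counterexample to Rolle's theorem [11].

## 2. Preliminaries

The following facts are known; see [4, 7] and [9, Lemmas 2.1 and 2.2, and the proof of Lemma 2.3].

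**Lemma 2.1.** *The set $S_F$ is closed and convex. Suppose that it is nonempty. Then:*

i) $|J_rx-p|^2\le|x-p|^2-|x-J_rx|^2$ *for $x\in\mathcal H$, $p\in S_F$;*

ii) *if $z_k=J_{r_k}y_k\rightharpoonup z$ and $(y_k-z_k)/r_k\to0$, then $z\in S_F$.*

It follows that
$$J_rx\to P_{S_F}x\quad\text{as }r\to\infty,\tag{2.1}$$
where $P$ denotes the metric projection. Indeed, with $p=P_{S_F}x$, ii) gives $\liminf_{r\to\infty}|x-J_rx|\ge|x-p|$, and i) then gives $J_rx\to p$.

The next two estimates do not require demi-closedness.

**Lemma 2.2** ([9], Lemmas 2.5 and 3.1). *Let $T$ be $\beta$-demicontractive, $\Omega\ne\emptyset$ and $0<w\le\frac{1-\beta}2$. Put $s_n=|x_{n+1}-u_n|^2+|x_n-u_n|^2$. For any $\alpha_n\ge0$ and $r_n>0$,*
$$|x_{n+1}-q|^2\le|x_n-q|^2-s_n-2\alpha_n\langle x_{n+1}-q,\mathcal F(u_n)\rangle,\qquad\forall q\in\Omega.\tag{2.2}$$
*If $\alpha_n\to0$, then $(x_n)$ and $(u_n)$ are bounded.*

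For firmly quasi-nonexpansive $T$, this lemma and Lemma 2.4 below cover all $w\in(0,1]$, because $2T-I$ is $0$-demicontractive and $T_w=(2T-I)_{w/2}$.

We shall use a variant of the two-case argument of [9].

**Lemma 2.3.** *Let $\alpha_n\ge0$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Let $(\Gamma_n)$ and $(b_n)$ be bounded, let $s_n\ge0$, and suppose that*
$$\Gamma_{n+1}\le\Gamma_n-s_n+\alpha_nb_n.$$
*Assume that $\limsup_i\Gamma_{n_i}\le\ell$ along every subsequence for which $\alpha_{n_i}>0$, $s_{n_i}\to0$ and $\liminf_i b_{n_i}\ge0$. Then $\limsup_n\Gamma_n\le\ell$.*

*Proof.* Fix $\ell'>\ell$ and put $B=\sup|b_n|$. By assumption, there are $\sigma>0$ and $N$ such that every $n\ge N$ with $\alpha_n>0$ and $\Gamma_n\ge\ell'$ satisfies $s_n\ge\sigma$ or $b_n\le-\sigma$. Increase $N$ so that $(B+\sigma)\alpha_n\le\sigma$ for $n\ge N$. Then
$$n\ge N,\quad \Gamma_n\ge\ell'\quad\Longrightarrow\quad\Gamma_{n+1}\le\Gamma_n-\sigma\alpha_n.$$
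Hence $\Gamma_m<\ell'$ for infinitely many $m\ge N$. For such an $m$, induction gives $\Gamma_n\le\ell'+B\sup_{j\ge m}\alpha_j$ for all $n\ge m$. Let $m\to\infty$ and then $\ell'\downarrow\ell$. □

**Lemma 2.4.** *In the setting of Lemma 2.2, let the parameters be admissible. Then $x_n\to x_*$ in each of the following cases:*

i) *whenever $\alpha_{n_i}>0$, $s_{n_i}\to0$ and $u_{n_i}\rightharpoonup\bar u$, one has $\bar u\in Fix(T)$;*

ii) *$T$ is continuous and $(x_n)$ is relatively compact;*

iii) $\hat x\in Fix(T)$.

*Proof.* Suppose that $\alpha_{n_i}>0$, $s_{n_i}\to0$ and $u_{n_i}\rightharpoonup\bar u$. By Lemma 2.1, $\bar u\in S_F$. We claim that
$$\langle\mathcal F(x_*),\bar u-x_*\rangle\ge0.\tag{2.3}$$
In case i), this follows from $\bar u\in\Omega$. In case ii), $v_{n_i}\to\bar u$ strongly and $w(Tv_{n_i}-v_{n_i})=x_{n_i+1}-v_{n_i}\to0$, so again $\bar u\in\Omega$. In case iii), it follows from $x_*=\hat x$.

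Put $\Gamma_n=|x_n-x_*|^2$ and $b_n=-2\langle x_{n+1}-x_*,\mathcal F(u_n)\rangle$. Along any subsequence with $\alpha_n>0$ and $s_n\to0$, strong monotonicity and (2.3) give
$$b_n\le-2\eta\Gamma_n-2\langle\mathcal F(x_*),u_n-x_*\rangle+o(1)\le-2\eta\Gamma_n+o(1).$$
By (2.2), Lemma 2.3 applies with $\ell=0$. □

We turn to the meaning of $\kappa$. After a translation we may, and in the proofs always do, assume that $0\in\Omega$. Then $\Omega\subset S_F\subset M$ and $\kappa=\dim(M/\operatorname{span}\Omega)$. Set
$$K=\{q\in\Omega:|q|\le1\},\qquad[e]=\sup_{q\in K}|\langle e,q\rangle|.$$
This is a seminorm with $[e]\le|e|$. By convexity of $\Omega$,
$$|\langle e,q\rangle|\le[e]\max\{1,|q|\},\qquad\forall q\in\Omega.\tag{2.4}$$

A sequence $(y_n)$ is *Fejér monotone* if $|y_n-q|$ is nonincreasing for each $q\in\Omega$. Such sequences converge strongly when $\Omega$ has an interior point [2, Proposition 5.10]; see also [3]. The next lemma needs no interior point. Its Baire category and separation arguments are standard; compare [5].

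**Lemma 2.5.** i) *If $\kappa<\infty$, every Fejér monotone sequence $(y_n)$ with $\operatorname{dist}(y_n,M)\to0$ is relatively compact.*

ii) *If $\kappa=\infty$, then for every finite-dimensional subspace $G\subset M$ and every $\tau>0$ there is a unit vector $e\in M\cap G^\perp$ with $[e]<\tau$.*

*Proof.* For a finite-dimensional $G\subset M$ with closed unit ball $B_G$, put $D=K-K+B_G$. This subset of $M$ is convex, symmetric and weakly compact, and $\bigcup_n nD=\operatorname{span}\Omega+G$. Its support function satisfies
$$[e]+|P_Ge|\le\sigma_D(e)\le2[e]+|P_Ge|.$$

i) Choose $G$ with $\operatorname{span}\Omega+G=M$. By Baire's theorem, $D$ contains a ball of $M$ centred at $0$. Thus, for some $c>0$,
$$c|P_Me|\le2[e]+|P_Ge|,\qquad\forall e\in\mathcal H.\tag{2.5}$$
The sequence $(y_n)$ is bounded. Let $y_{n_i}\rightharpoonup y$; then $y\in M$. The functions
$$q\mapsto|y_{n_i}-q|^2-|q|^2=|y_{n_i}|^2-2\langle y_{n_i},q\rangle$$
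are weakly continuous on the weakly compact set $K$. They decrease to the weakly continuous function $\lim_n|y_n|^2-2\langle y,q\rangle$. By Dini's theorem the convergence is uniform, so $[y_{n_i}-y]\to0$. Now (2.5) and $\operatorname{dist}(y_n,M)\to0$ give $y_{n_i}\to y$.

ii) Suppose that $[e]\ge\tau|e|$ on $M\cap G^\perp$. For $e\in M$ we get
$$|e|\le|P_Ge|+\tau^{-1}[e-P_Ge]\le(1+\tau^{-1})\sigma_D(e).$$
By separation, $D$ contains a ball of $M$ centred at $0$. Hence $M=\operatorname{span}\Omega+G$, a contradiction. □

## 3. Main convergence and divergence results

Three lemmas prepare the construction of $T$. Let $Y=L^2((0,1),\mu)$, where $d\mu=(1-t)^2dt$, and define
$$\rho(z)=\Big(\int t\,z(t)^2d\mu\Big)^{1/2},\qquad f(z)=\rho(z)+\int z\,d\mu,\qquad\|z\|_1=\int|z|\,d\mu.$$
The function $f$ is convex and $2$-Lipschitz on $Y$, and $f(0)=0$.

**Lemma 3.1.** *For every $z\in Y$ there is $e\in Y$ such that*
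$$\langle e,z\rangle\le0\qquad\text{and}\qquad f(z)-f(z-e)>\tfrac13\|e\|_1.$$

*Proof.* Otherwise $e=0$ minimizes the continuous convex function $e\mapsto f(z-e)+\frac13\|e\|_1$ on $\{e:\langle e,z\rangle\le0\}$. The optimality condition yields $\xi\in\partial f(z)$, $\lambda\ge0$ and a function $g$ with $|g(t)|\le\frac13$ a.e. such that
$$\xi=g+\lambda z.$$

If $z=0$, then $\xi(t)=1+\sqrt t\,h(t)$ for some $h\in Y$. Hence $|h(t)|\ge2/(3\sqrt t)$, which contradicts $h\in Y$.

If $z\ne0$, then $\rho=\rho(z)>0$ and $\xi(t)=1+tz(t)/\rho$. With $\nu=\lambda\rho\ge0$ we obtain
$$(\nu-t)z(t)=\rho\,(1-g(t))\quad\text{a.e.}$$
If $\nu<1$, then $|z(t)|\ge2\rho/(3|\nu-t|)$, so $z^2$ is not $\mu$-integrable near $\nu$. If $\nu\ge1$, then $|z(t)|\le4\rho/(3(1-t))$, whence
$$\rho^2\le\tfrac{16}9\rho^2\int_0^1t\,dt=\tfrac89\rho^2.$$
Both cases are impossible. □

**Lemma 3.2.** *Suppose that $\kappa=\infty$. There are mutually orthogonal closed subspaces $E_1,E_2,\ldots$ of $M$ and a convex function $\psi:\mathcal H\to\mathbb R$ with*
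$$|\psi(x)-\psi(y)|\le2|P_M(x-y)|,\qquad\forall x,y\in\mathcal H,\tag{3.1}$$
*which have the following property. For every $x\in\mathcal H$ and $j\ge1$ there are $h\in E_j$ and a neighbourhood $V$ of $x$ such that*
$$\langle h,x\rangle\le0,\qquad[h]\le3\cdot2^{-j},\qquad\langle\xi,h\rangle\ge\tfrac12\quad\forall y\in V,\ \forall\xi\in\partial\psi(y).\tag{3.2}$$

*Proof.* Let $(\varphi_i)_{i\ge1}$ be an orthonormal basis of $Y$ consisting of polynomials. By Lemma 2.5 ii), we can choose successively an orthonormal family $(e_{ij})_{i,j\ge1}$ in $M$ with
$$[e_{ij}]\le4^{-j}2^{-i}/\|\varphi_i\|_\infty.$$
Let $U_j:Y\to\mathcal H$ be the linear isometry with $U_j\varphi_i=e_{ij}$, and let $E_j$ be its range. Since $|\langle e,\varphi_i\rangle|\le\|\varphi_i\|_\infty\|e\|_1$, we have
$$[U_je]\le4^{-j}\|e\|_1,\qquad\forall e\in Y.\tag{3.3}$$
Define
$$\psi(x)=\sum_{j\ge1}2^{-j}f(U_j^*x).$$
This function is convex and satisfies (3.1).

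Given $x$ and $j$, apply Lemma 3.1 to $z=U_j^*x$. The resulting $e$ satisfies
$$\gamma:=\psi(x)-\psi(x-U_je)>\tfrac13\,2^{-j}\|e\|_1.$$
Put $h=U_je/\gamma$. Then $\langle h,x\rangle=\langle e,z\rangle/\gamma\le0$, and (3.3) gives the bound on $[h]$. Finally, for $\xi\in\partial\psi(y)$,
$$\langle\xi,U_je\rangle\ge\psi(y)-\psi(y-U_je).$$
By continuity, the right-hand side is at least $\gamma/2$ for $y$ near $x$. □

Put $Q_k=I-\sum_{j>k}P_{E_j}$. These orthogonal projections have increasing ranges, map $M$ into itself, and converge pointwise to $I$.

**Lemma 3.3.** *Suppose that $\mathcal H$ is separable and $\kappa=\infty$. Let $\varepsilon>0$ and let $k_0\ge1$ be an integer. There is a firmly quasi-nonexpansive $C^\infty$ mapping $T$, with $Fix(T)=\Omega$ and $I-T$ $\varepsilon$-Lipschitz, which has the following property. If $k\ge1$, $p=Q_kp$ and $c\ge|p|/k$, then the function*
$$\Phi(y)=\tfrac12|y-p|^2-c\,\psi(y)\tag{3.4}$$
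*satisfies*
$$\Phi(T_wy)\le\Phi(y)\quad\text{whenever }w\in[0,1]\text{ and }(k-k_0)\operatorname{dist}(y,\Omega)\le1.\tag{3.5}$$

*Proof.* **Step 1: a direction near each point.** Fix $x\notin\Omega$. Put $\Delta=\operatorname{dist}(x,\Omega)$ and $R=|x|+1$. Choose an integer $l\ge k_0+2/\Delta$ and set $\lambda=(4l+8)R$. Then choose $j>l$ so large that
$$\tau:=3\lambda2^{-j}\le\min\{1,\Delta^2/(2R)\}.$$
With $h$ and $V$ as in (3.2), define
$$\pi=P_\Omega(x-\lambda h),\qquad d=\pi-x+\lambda h.$$
The projection inequality reads $\langle d,q-\pi\rangle\ge0$ for $q\in\Omega$. Taking $q=0$ and using (2.4), we find
$$|\pi|^2\le|x||\pi|+\tau\max\{1,|\pi|\}.$$
Hence $|\pi|\le R$ and $|\pi-x|\le2R$. For every $q\in\Omega$ it follows that
$$\langle d,q-x\rangle\ge\langle d,\pi-x\rangle=|\pi-x|^2+\lambda\langle h,\pi\rangle-\lambda\langle h,x\rangle\ge\Delta^2-\tau R\ge\Delta^2/2.$$
Since $Q_lh=0$, we have $|Q_ld|\le2R$. For $y\in V$ and $\xi\in\partial\psi(y)$, (3.1) gives $|\xi|\le2$, so
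$$\langle\xi,d\rangle\ge\lambda/2-4R=2lR\ge l\,|Q_ld|.$$
Consequently there is an open ball $B$ centred at $x$, of radius at most $\Delta/2$, such that
$$\langle d,q-y\rangle\ge m:=\Delta^2/4,\qquad\langle\xi,d\rangle\ge l\,|Q_ld|\tag{3.6}$$
for all $y\in B$, $q\in\Omega$ and $\xi\in\partial\psi(y)$.

**Step 2: the mapping.** By separability, countably many of these balls $B_i$, $i\ge1$, cover $\mathcal H\setminus\Omega$. None of them meets $\Omega$. Denote the associated data by $d_i,m_i,l_i,\Delta_i$.

Let $\chi_i:\mathcal H\to[0,1]$ be a $C^\infty$ function which is positive exactly on $B_i$ and has bounded derivatives of each order. A suitable function of the squared distance to the centre will do. Choose $\varepsilon_i>0$ so small that $\varepsilon_i|d_i|^2\le2^{-i}m_i$ and that the derivatives of $\varepsilon_i\chi_id_i$ of orders $0,\dots,i$ are bounded by $2^{-i}\varepsilon$. Define
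$$Ty=y+\sum_i\varepsilon_i\chi_i(y)d_i.$$
Then $T$ is $C^\infty$, $I-T$ is $\varepsilon$-Lipschitz, and $T$ fixes every point of $\Omega$. For $q\in\Omega$, the Cauchy–Schwarz inequality and (3.6) give
$$|Ty-y|^2\le\Big(\sum_i\frac{\varepsilon_i|d_i|^2}{m_i}\Big)\sum_i\varepsilon_i\chi_i(y)m_i\le\sum_i\varepsilon_i\chi_i(y)m_i\le\langle Ty-y,q-y\rangle.$$
The last sum is positive when $y\notin\Omega$. Thus $Fix(T)=\Omega$ and $T$ is firmly quasi-nonexpansive.

**Step 3: proof of (3.5).** Let $y$ and $w$ be as in (3.5), and take $\xi\in\partial\psi(y)$. If $y\in B_i$, then $\operatorname{dist}(y,\Omega)\ge\Delta_i/2$, so $k\le k_0+2/\Delta_i\le l_i$. By (3.6), $\langle\xi,d_i\rangle\ge k|Q_kd_i|$ for all such $i$. Summing, and using convexity, we get
$$\psi(T_wy)-\psi(y)\ge w\langle\xi,Ty-y\rangle\ge wk\,|Q_k(Ty-y)|.$$
Since $0\in Fix(T)$, we also have $|T_wy|\le|y|$. Therefore
$$\begin{aligned}\tfrac12|T_wy-p|^2-\tfrac12|y-p|^2&\le-w\langle p,Ty-y\rangle\\&\le w|p|\,|Q_k(Ty-y)|\le c\,\big(\psi(T_wy)-\psi(y)\big).\end{aligned}$$
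This is (3.5). □

We can now prove the alternative.

**Theorem 3.4.** *Let $F$ satisfy (A1)–(A4), let $\Omega$ be a nonempty closed convex subset of $S_F$, and define $\kappa$ by (1.4).*

1) *Suppose that $\kappa<\infty$. Let $T$ be continuous and $\beta$-demicontractive with $S_F\cap Fix(T)=\Omega$, and let $0<w\le\frac{1-\beta}2$. For every selecting operator $\mathcal F$ and every $x_0$, there are admissible parameters for which the sequences $(x_n)$ and $(u_n)$ of (1.3) converge strongly to $x_*$.*

2) *Suppose that $\kappa=\infty$, that $\mathcal H$ is separable and that (RI) holds. For every $\varepsilon>0$ there is a firmly quasi-nonexpansive, $(1+\varepsilon)$-Lipschitz, $C^\infty$ mapping $T$ with $Fix(T)=\Omega$ which has the following property. For every selecting operator $\mathcal F$, every $x_0$, every $w\in(0,1]$ and all admissible parameters, these assertions are equivalent:*

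&emsp;(a) *$x_n\to x_*$ strongly;*

&emsp;(b) *all weak cluster points of $(x_n)$ belong to $Fix(T)$;*

&emsp;(c) *$(x_n)$ is relatively compact;*

&emsp;(d) *$\hat x\in Fix(T)$.*

*Proof.* 1) We define the parameters recursively with the help of a counter $m$, initially equal to $1$. At step $n$, use (2.1) to choose $r_n\ge1$ such that $\operatorname{dist}(u_n,S_F)\le1/(n+1)$. If $\operatorname{dist}(u_n,\Omega)\le1/m$, put $\alpha_n=1/(m+1)$ and increase $m$ by one. Otherwise put $\alpha_n=0$.

Suppose that the counter eventually stops, so that $\alpha_n=0$ for large $n$. By (2.2), a tail of $(x_n)$ is Fejér monotone and $s_n\to0$. In particular, $\operatorname{dist}(x_n,M)\to0$. Lemma 2.5 i) provides a subsequence along which $x_n$, and hence $u_n$, converges strongly to some $\bar u\in S_F$. Since $w(Tu_n-u_n)=x_{n+1}-u_n\to0$, continuity gives $\bar u\in\Omega$. The test is then passed again, a contradiction.

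The counter therefore tends to infinity, and the parameters are admissible. Along the indices with $\alpha_n>0$ we have $\operatorname{dist}(u_n,\Omega)\to0$. As $\Omega$ is weakly closed, Lemma 2.4 i) gives $x_n\to x_*$. Finally, $|u_n-x_*|\le|x_n-x_*|$.

2) Take $T$ from Lemma 3.3, with any $k_0$. Clearly (a) implies (b) and (c). By Lemma 2.4, each of (b), (c) and (d) implies (a). It remains to show that (a) implies (d).

Assume (a). Then $u_n\to x_*$ and $v_n\to x_*$. Let $\mathcal P$ be the set of relative interior points $p$ of $S_F$ such that $p=Q_kp$ for all large $k$. This set is dense in $S_F$. Indeed, the relative interior is dense by (RI), and each of its points $p$ is the limit of the points $Q_kp\in M$.

Fix $p\in\mathcal P$, and choose $\sigma>0$ such that $p+h\in S_F$ whenever $h\in M$ and $|h|\le\sigma$. Fix $c\in(0,\sigma/2]$, and take $k\ge1$ with $p=Q_kp$ and $k\ge|p|/c$. We follow the function $\Phi$ of (3.4) through the three steps of (1.3).

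First, Lemma 2.1 gives $|u_n-p-h|\le|x_n-p-h|$ for all the vectors $h$ above. Expanding and optimizing over $h$, we obtain
$$\tfrac12|u_n-p|^2\le\tfrac12|x_n-p|^2-\sigma|P_M(x_n-u_n)|.$$
By (3.1) and $2c\le\sigma$, this yields $\Phi(u_n)\le\Phi(x_n)$.

Next, again by (3.1),
$$\Phi(v_n)\le\Phi(u_n)+\alpha_n\langle\mathcal F(u_n),p-u_n\rangle+2c\,\alpha_n|\mathcal F(u_n)|+\tfrac12\alpha_n^2|\mathcal F(u_n)|^2.$$

Lastly, $\operatorname{dist}(v_n,\Omega)\to0$, so (3.5) gives $\Phi(x_{n+1})\le\Phi(v_n)$ for large $n$.

Altogether,
$$\Phi(x_{n+1})\le\Phi(x_n)+\alpha_n\big(\langle\mathcal F(x_*),p-x_*\rangle+2c|\mathcal F(x_*)|+o(1)\big).\tag{3.7}$$
Since $(\Phi(x_n))$ is bounded and $\sum\alpha_n=\infty$, we must have
$$\langle\mathcal F(x_*),p-x_*\rangle\ge-2c|\mathcal F(x_*)|.$$
Let $c\downarrow0$ and use the density of $\mathcal P$. We get $\langle\mathcal F(x_*),p-x_*\rangle\ge0$ for all $p\in S_F$. Hence $\hat x=x_*\in Fix(T)$. □

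**Remark 3.5.** i) If $\Omega\ne S_F$, then (d) fails for $\mathcal F(x)=x-a$ with $a\in S_F\setminus\Omega$. In a separable space and under (RI), the condition $\kappa<\infty$ is therefore necessary and sufficient for the conclusion of part 1).

ii) The constant $1+\varepsilon$ cannot be replaced by $1$, since nonexpansive mappings are demi-closed.

iii) Condition (RI) cannot simply be omitted. Let $F\equiv0$ on an infinite-dimensional compact convex set $C$, and let $\Omega$ be a point. Then $\kappa=\infty$, but Lemma 2.4 ii) applies to every continuous demicontractive $T$. We do not have a characterization without (RI).

iv) The implication (a) $\Rightarrow$ (d) remains valid for arbitrary $r_n>0$ and for the update $x_{n+1}=T_{w_n}v_n+e_n$, where $w_n\in[0,1]$ and $\sum_{n\le N}|e_n|=o(\sum_{n\le N}\alpha_n)$. Indeed, $\Phi$ is Lipschitz on bounded sets, so (3.7) only gains a term $O(|e_n|)$.

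We close with two consequences for $F\equiv0$ and $C=\mathcal H$. Here $\hat x$ is the zero of $\mathcal F$, and $\kappa$ is the algebraic codimension of the affine hull of $\Omega$. The first consequence shows that the iterates may approximate the solution of the unconstrained problem, however far it lies from $\Omega$.

**Corollary 3.6.** *Let $\mathcal H$ be separable, $F\equiv0$, $C=\mathcal H$ and $\kappa=\infty$. Given $\varepsilon>0$ and a compact set $A\subset\mathcal H$, the mapping $T$ of Theorem 3.4 can be chosen so that, for all $a\in A$ and $w\in(0,1]$:*

i) *$|T_w^na-a|\le\varepsilon$ for all $n$;*

ii) *$\limsup_n|x_n-a|\le\varepsilon L/\eta$ for every selecting operator with $\mathcal F(a)=0$, every $x_0$ and all admissible parameters.*

*Proof.* Put $\gamma=\varepsilon/3$. By compactness, we can take $k_0$ in Lemma 3.3 so large that $|a-Q_{k_0}a|+2|a|/k_0\le\gamma$ on $A$. For $a\in A$, let $k=k_0$, $p=Q_{k_0}a$ and $c=|a|/k_0$. Then (3.5) holds for every $y$, and
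$$\Phi(y)-\Phi(a)=\tfrac12|y-a|^2+\theta(y),$$
where $\theta(y)=\langle a-p,y-a\rangle-c(\psi(y)-\psi(a))$ is $\gamma$-Lipschitz and $\theta(a)=0$. The inequality $\Phi(T_w^na)\le\Phi(a)$ thus gives $|T_w^na-a|\le2\gamma$, which proves i).

For ii), put $t_n=|x_n-a|$ and $\Gamma_n=\Phi(x_n)-\Phi(a)$. Both sequences are bounded. Since $u_n=x_n$ and $\mathcal F(a)=0$,
$$\Gamma_{n+1}\le\Gamma_n+\alpha_n\big(-\eta t_n^2+\gamma Lt_n+\tfrac12\alpha_nL^2t_n^2\big).$$
Let $R=\gamma L/\eta$. Along a subsequence on which the bracket has nonnegative lower limit, we have $\limsup t_n\le R$. Lemma 2.3, with $s_n=0$, gives $\limsup\Gamma_n\le R^2/2+\gamma R$. As $\Gamma_n\ge t_n^2/2-\gamma t_n$, we conclude that $\limsup t_n\le R+2\gamma\le\varepsilon L/\eta$. □

For $\mathcal F(x)=x-a$, part ii) says that the Halpern-type iteration returns, asymptotically, to within $\varepsilon$ of its anchor. The second consequence identifies the fixed point sets for which continuity can replace demi-closedness in the Mann iteration.

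**Corollary 3.7.** *For a nonempty closed convex subset $\Omega$ of a separable Hilbert space, the following are equivalent:*

i) *the affine hull of $\Omega$ has finite algebraic codimension;*

ii) *for every continuous $\beta$-demicontractive $T$ with $Fix(T)=\Omega$, every $w\in(0,\frac{1-\beta}2]$ and every $x$, the sequence $(T_w^nx)$ converges strongly to a point of $\Omega$;*

iii) *every such sequence has a weak cluster point in $\Omega$.*

*Proof.* Assume i). By (2.2) with $\alpha_n=0$, the sequence $(T_w^nx)$ is Fejér monotone and its increments tend to $0$. By Lemma 2.5 i) it has a strong cluster point, which is fixed by continuity. Fejér monotonicity then gives ii). Clearly ii) implies iii).

If i) fails, take $a\notin\Omega$ and $0<\varepsilon<\operatorname{dist}(a,\Omega)$. Corollary 3.6 i) gives an orbit contained in a closed ball disjoint from $\Omega$, so iii) fails. □
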